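# On the price of fast bounded locality sensitive hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar products with bounded random vectors give locality sensitive hash functions without false negatives. We ask whether, in a general $d$-dimensional normed space, such *fast* functions are as good as arbitrary hash functions with the same guarantee. They are not, and we determine the loss in two settings.

For hashes of constant length, the best approximation factor is, up to a constant, the 1-summing constant of the space. Fast functions lose a factor $O(\log d)$, and for an explicit norm they lose $\Omega(\log d)$.

For longer hashes, we find the trade-off in the worst norm. With $k$ arbitrary bits, the best approximation factor is $\Theta(d/k)$. With $k\le d^{1-\varepsilon}$ scalar products, even of infinite precision, it is $\Theta(d/k+\sqrt d)$. Even $d/3$ scalar products may require the factor $\Omega(\sqrt{d/\log d})$.

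## 1 Introduction

A locality sensitive hash (LSH) function distributes points among buckets, so that a query finds its neighbors by inspecting only a few buckets. A distant point found in this way is a false positive. A close point which is missed is a false negative.

Pacuk et al. [14] and Wygocki [22] excluded false negatives by taking $h(x)=\lfloor\langle v,x\rangle\rfloor$, where $v$ is a random vector of dual norm at most 1. Points within distance 1 then always fall into the same or adjacent buckets. False positives are controlled by the anti-concentration of $\langle v,x\rangle$. In the terminology of [22], such functions are *fast*, because they are scalar products, and *bounded*, because $v$ is bounded.

In [22], the restriction to fast functions is made at the outset, and the distribution of $v$ is then optimized for $l_p$. Here we ask what the restriction costs. Can a function which is not built from a few scalar products tolerate a smaller gap between close and distant points, and still have no false negatives?

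We find two separate obstacles for fast functions. First, a single bounded vector may have to serve logarithmically many kinds of distant points, and it must divide its norm among them. This costs a factor $\log d$. Second, in some norms, adding scalar products stops helping once the approximation factor reaches $\sqrt d$, while arbitrary hash functions keep improving. We give fast bounded functions which match both lower bounds.

## 2 Related Work

### 2.1 The anti-concentration measures

For $l_p^d$, Wygocki [22] constructed fast bounded functions under which points at distance greater than $c$ get equal or adjacent hashes with probability less than $\tau_p/c$, where $\tau_p=4\sqrt3\,d^{\max\{1/2,1-1/p\}}$. He discussed optimality for vectors $v$ with i.i.d. coordinates.

For general norms, the moments of $\langle v,x\rangle$ are a classical subject. Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $B$ and dual unit ball $B^*$. The *1-summing constant* $\pi_1(X)$ is the least $K$ such that
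$$\sum_i\|z_i\|\le K\max_{v\in B^*}\sum_i|\langle v,z_i\rangle|$$
for all finite sequences $(z_i)$. In particular, a random $v\in B^*$ with $\mathbb E|\langle v,z\rangle|\ge\|z\|/K$ for all $z$ shows that $\pi_1(X)\le K$. The standard basis shows that $\pi_1(l_p^d)\ge d^{1-1/p}$. We use the following consequences of the theorems of Pietsch [16] and John (see [20]).

**Theorem 1.** *For every $d$-dimensional normed space $X$, we have $\sqrt d\le\pi_1(X)\le d$. Moreover:*

1. *there is a random $v\in B^*$ with $\mathbb E|\langle v,z\rangle|\ge\|z\|/\pi_1(X)$ for all $z$;*
2. *there is a random $v\in B^*$ with $\mathbb E\langle v,z\rangle^2\ge\|z\|^2/d$ for all $z$.*

A moment can be carried by rare events, so Theorem 1 is not yet an anti-concentration bound. A logarithmic gap between the two notions appears, for diagonal operators, in the work of Schwartz [18]. Farmer and Johnson [7] proved that allowing Lipschitz functions in place of linear functionals does not change the summing norms of a linear operator. Our Lemma 4 is a single-scale relative of their result.

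### 2.2 The nearest neighbors and sketches

Pagh [15] gave LSH without false negatives for the Hamming space. Later, Ahle [1] and Wei [21] obtained Las Vegas near neighbor data structures matching the Monte Carlo exponents, for the Hamming space and for $l_p$ with $p\le2$, respectively. Our subject is the hash functions themselves, and we do not claim faster data structures.

Sketches without false negatives were studied for the Hamming distance in [10, 12]. With two-sided error, Andoni, Krauthgamer and Razenshteyn [3] showed that a norm with $k$-bit sketches and approximation $c$ embeds linearly into $l_{1-\varepsilon}$ with distortion $O(kc/\varepsilon)$. Since $l_{1-\varepsilon}$ has constant-size linear sketches, linearity costs only a constant factor at constant size. We show that this fails when false negatives are forbidden.

Andoni et al. [4] proved a lower bound for random linear maps of all norms into one universal space. In our lower bounds, both the map and the treatment of its output may depend on the norm. Our hardest norms follow the random polytope method of Gluskin [9] and Szarek [19].

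## 3 Our contribution

Let $h$ be a random function on $X$, and call two points close if their distance is at most 1. To avoid false negatives, a query $y$ has to inspect every bucket in $h(y+B)$. We say that $h$ is *$c$-approximate* if
$$\mathbb P[h(x)\in h(y+B)]\le\tfrac12\qquad\text{whenever }\|x-y\|>c.$$
We compare two quantities:

- $c_{\rm any}(X,k)$ is the infimum of such $c$ over all random functions $h:X\to\{0,1\}^k$;
- $c_{\rm fast}(X,k)$ is the infimum over all random *linear* maps $h:X\to\mathbb R^k$.

Rounding or otherwise processing the hash can only create false positives. Thus a lower bound on $c_{\rm fast}(X,k)$ applies to every scheme based on $k$ scalar products.

**Theorem 2 (Short hashes).** *Let $X$ have dimension $d\ge2$.*

1. *For every fixed $k\ge3$, we have $c_{\rm any}(X,k)=\Theta(\pi_1(X))$.*
2. *For every $k\ge1$, we have $c_{\rm fast}(X,k)=O\big(\pi_1(X)(1+\frac{\log d}{k})\big)$.*
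3. *If $\|x\|$ is the sum of the $\lfloor\sqrt{d/2}\rfloor$ largest numbers $|x_i|$, then $c_{\rm fast}(X,k)=\Omega\big(\pi_1(X)\frac{\log d}{k}\big)$.*

Hence, for fixed $k\ge3$, the largest possible ratio $c_{\rm fast}/c_{\rm any}$ is $\Theta(\log d)$. In the worst case, $\Theta(\log d)$ scalar products are necessary and sufficient to match a three-bit hash up to a constant factor. In $l_p$ there is no loss: the functions of [22] are optimal, up to a constant, among all hashes of constant length.

**Theorem 3 (Long hashes).** *Let the suprema range over all $d$-dimensional normed spaces.*

1. *For $2\le k\le d$, we have $\sup_X c_{\rm any}(X,k)=\Theta(d/k)$.*
2. *For fixed $\varepsilon\in(0,1)$ and $1\le k\le d^{1-\varepsilon}$, we have*
$$\sup_X c_{\rm fast}(X,k)=\Theta\big(d/k+\sqrt d\big).$$
*The upper bound holds for all $k$, with an absolute constant.*
3. *For all large $d$, some $X$ has $c_{\rm fast}(X,\lfloor d/3\rfloor)\ge\frac1{200}\sqrt{d/\ln d}$.*

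Case 1 serves as a benchmark, and its upper bound uses a standard construction. By case 2, fast functions are optimal in the worst case for $k=O(\sqrt d)$, and then they stall. For example, for $c=d^{0.49}$, every norm can be hashed with $O(d^{0.51})$ bits, but some norms require more than $d/3$ scalar products.

We prove the upper bounds in Section 5, and the lower bounds in Sections 6 and 7.

## 4 Definitions

We write $|x|$ for the Euclidean norm and $\|M\|_{\rm op}$ for the Euclidean operator norm. Distances and Lipschitz constants refer to $\|\cdot\|$. The symbol $U(a,b)$ denotes the uniform distribution on $[a,b]$. Hash functions and the events defined by them are assumed jointly measurable in the points and the random seed. Two vectors in $\mathbb Z^k$ are *adjacent* if they differ by at most 1 in each coordinate.

Let $h$ be linear with row space $F$. By the Hahn–Banach theorem, the distance from $z$ to $\ker h$ equals $\max_{v\in F\cap B^*}|\langle v,z\rangle|$. Therefore
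$$h(x)\in h(y+B)\iff|\langle v,x-y\rangle|\le1\ \text{ for all }v\in F\cap B^*.\tag{1}$$

## 5 The hash functions

We first show how to turn a constant probability of success into a bound of the form $\tau/c$ used in [22].

Let $g:X\to l_\infty^k$ be a random 1-Lipschitz map. We say that $g$ *spreads* $x,y$ *by* $\sigma$ if there is an event $\mathcal E$ of probability at least $3/4$ such that
$$\mathbb P\big[\mathcal E\text{ and }\|g(x)-g(y)-b\|_\infty\le\alpha\big]\le\alpha/\sigma\qquad\text{for all }b\in\mathbb R^k,\ \alpha>0.$$
For independent copies $g_1,g_2,\dots$ of $g$, put
$$f(x)=\sum_{j\ge1}2^{-j}\big(g_j(x)-g_j(0)\big),\qquad h(x)=\lfloor f(x)\rfloor,\tag{2}$$
with coordinatewise rounding.

**Observation 1 (From spreading to anti-concentration).** *Close points always have adjacent hashes under $h$. If $g$ spreads $x,y$ by $\sigma$, then $h(x)$ and $h(y)$ are adjacent with probability at most $8/\sigma$.*

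*Proof.* The first claim holds because $f$ is 1-Lipschitz.

Adjacent hashes imply $\|f(x)-f(y)\|_\infty\le2$. Let $J$ be the index of the first copy for which $\mathcal E$ occurs. Conditioning on all copies except the $j$-th gives
$$\mathbb P\big[J=j\text{ and }\|f(x)-f(y)\|_\infty\le2\big]\le4^{1-j}\cdot2^{j+1}/\sigma.$$
The sum over $j\ge1$ equals $8/\sigma$. ∎

Our fast functions combine many samples from Theorem 1 with decreasing weights. The weights are those of the LePage series [13]. A similar idea underlies precision sampling [2].

**Lemma 1 (Probability of false positives for fast functions).** *For every $X$ and $k$, there are random vectors $w_1,\dots,w_k\in B^*$ such that, for all $x\ne y$, the hashes of $x$ and $y$ under $h=(\lfloor\langle w_i,\cdot\rangle\rfloor)_{i\le k}$ are adjacent with probability at most $\tau/\|x-y\|$, where*
$$\tau=\min\Big\{32\,\pi_1(X)\Big(1+\frac{\ln(9d)}k\Big),\ 14\sqrt d+\frac{48d}k\Big\}.$$
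*In particular, $c_{\rm fast}(X,k)\le2\tau$.*

*Proof.* Let $(q,K)$ be $(1,\pi_1(X))$ or $(2,d)$. By Theorem 1, there is a random $v\in B^*$ with $\mathbb E|\langle v,z\rangle|^q\ge\|z\|^q/K$ for all $z$. Put
$$n=\lceil3K\rceil,\qquad L=1+\frac1k\sum_{j=1}^nj^{-1/q}.$$
Give the index $j$ the weight $j^{-1/q}$. Split $\{1,\dots,n\}$ into groups $I_1,\dots,I_k$ by adding each index to the currently lightest group. Every group has weight at most $L$.

Take independent copies $v_j$ of $v$ and independent $\xi_j\sim U(-1,1)$. Let $g$ be the linear map with rows
$$\frac1L\sum_{j\in I_i}\xi_j\,j^{-1/q}v_j\in B^*,\qquad i=1,\dots,k.$$

Let $z=x-y$ and $Y_j=|\langle v_j,z\rangle|^q/\|z\|^q\in[0,1]$. Let $\mathcal E$ be the event that $nY_j\ge j$ for some $j$. We have
$$\sum_{j=1}^n\mathbb P[nY_j\ge j]=\mathbb E\lfloor nY_1\rfloor\ge n/K-1\ge2.$$
By independence, $\mathbb P[\mathcal E]\ge1-e^{-2}>3/4$.

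Fix $v_1,\dots,v_n$ satisfying $\mathcal E$. In some coordinate of $g(z)$, some $\xi_j$ has a coefficient of absolute value at least $\sigma=\|z\|/(n^{1/q}L)$. Conditioning on the other $\xi$'s shows that $g$ spreads $x,y$ by $\sigma$.

The map $f$ in (2) is linear with rows in $B^*$. Observation 1 gives the claim with $\tau=8n^{1/q}L$. For $q=1$, use $n\le4\pi_1(X)$, $n\le3d$ and $\sum_{j\le3d}1/j\le\ln(9d)$. For $q=2$, use $n=3d$ and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. ∎

A nonlinear function avoids the logarithm. We use the distance to the boundary of a random partition, as in Rao's embedding [17].

**Lemma 2 (Probability of false positives for a nonlinear function).** *For every $X$ and $c>0$, there is a random $h:X\to\mathbb Z$ under which close points always have adjacent hashes, and points at distance greater than $c$ have adjacent hashes with probability at most $480\,\pi_1(X)/c$. Moreover, $c_{\rm any}(X,3)\le3840\,\pi_1(X)$.*

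*Proof.* Let $K=\pi_1(X)$ and $n=\lceil2K\rceil\le3K$. Take independent vectors $v_1,\dots,v_n$ from case 1 of Theorem 1, and independent shifts $s_i\sim U(0,c)$. Define
$$\operatorname{cell}(x)=\Big(\Big\lfloor\frac{\langle v_i,x\rangle+s_i}{c}\Big\rfloor\Big)_{i\le n},\qquad\rho(x)=\min_{i\le n}\ \min_{t\in c\mathbb Z}|\langle v_i,x\rangle+s_i-t|.$$
Give every cell an independent $\xi\sim U(-1,1)$, and put $g(x)=\xi_{\operatorname{cell}(x)}\,\rho(x)$.

The function $\rho$ is 1-Lipschitz. For points in different cells, $\rho(x)+\rho(y)\le\|x-y\|$. Hence $g$ is 1-Lipschitz.

Let $z=x-y$ with $\|z\|>c$. Each index $i$ independently separates the cells of $x$ and $y$ with probability
$$\mathbb E\min\{1,|\langle v_i,z\rangle|/c\}\ge\mathbb E|\langle v_i,z\rangle|/\|z\|\ge1/K.$$
So the cells coincide with probability at most $e^{-2}$. For $\sigma=c/(60K)$, we also have $\mathbb P[\rho(x)<\sigma]\le2n\sigma/c\le0.1$.

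Thus, with probability at least $3/4$, the cells differ and $\rho(x)\ge\sigma$. Using only the randomness of $\xi_{\operatorname{cell}(x)}$ on this event, we see that $g$ spreads $x,y$ by $\sigma$. Observation 1 gives the first claim.

Finally, take $c=3840K$ and replace each integer by an independent random three-bit label. A query needs the labels of at most three integers. The probability of a false positive is therefore at most $1/8+3/8$. ∎

For long hashes we use ball carving [6]. Bounds of this kind are known in the theory of sparse partitions [8]. We include the proof for completeness.

**Lemma 3 (Long nonlinear hashes).** *For $k\ge2$, we have $c_{\rm any}(X,k)\le3+12d/k$.*

*Proof.* Let $R=1+6d/k$. Let centers arrive in $X$ according to a homogeneous space-time Poisson process, each with an independent random $k$-bit label. Hash $x$ to the label of the first center in $x+RB$.

Every center used by a point of $y+B$ lies in $y+(R+1)B$, and arrives no later than the first center in $y+(R-1)B$. The expected number of such centers is $\big(\frac{R+1}{R-1}\big)^d\le e^{k/3}$.

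If $\|x-y\|>2R+1$, the center of $x$ is not among them. A false positive then has probability at most $e^{k/3}2^{-k}\le1/2$. ∎

## 6 The lower bounds for short hashes

**Lemma 4 (Lower bound for arbitrary functions).** *For all $X$ and $k$, we have $c_{\rm any}(X,k)\ge\pi_1(X)/(8(k+3))$.*

*Proof.* Let $c>c_{\rm any}(X,k)$, and let $z_1,\dots,z_n$ be nonzero vectors. Let $z=cz_i/\|z_i\|$, where $i$ is chosen with probability proportional to $\|z_i\|$. By the definition of $\pi_1$, it suffices to prove that
$$\max_{v\in B^*}\mathbb E|\langle v,z\rangle|\ge\frac1{8(k+3)}.\tag{3}$$

Take a cube $Q$ so large that $\operatorname{vol}(Q+B)\le2\operatorname{vol}Q$. By averaging, we can fix a $k$-bit function $h$ such that $h(x)\notin h(x+z+B)$ with probability at least $1/2$ over $z$ and uniform $x\in Q$. For at least a third of the points $x\in Q$, this event has probability at least $1/4$ over $z$.

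Among these points, choose a set $A$ with a common hash and $\operatorname{vol}A\ge2^{-k}\operatorname{vol}Q/3$. Then
$$\mathbb P[\operatorname{dist}(x+z,A)\ge1]\ge1/4\qquad\text{for all }x\in A.\tag{4}$$

Let $A_t=\{y:\operatorname{dist}(y,A)\le t\}$ and $\Delta=1/(2(k+3))$. Since $\operatorname{vol}A_{1/2}<2^{k+3}\operatorname{vol}A_0$, some $t\in\{0,\Delta,\dots,\frac12-\Delta\}$ satisfies $\operatorname{vol}A_{t+\Delta}\le2\operatorname{vol}A_t$.

Let $u$ equal 1 on $A_t$, equal 0 outside $A_{t+\Delta}$, and interpolate linearly in $\operatorname{dist}(\cdot,A)$ in between. Almost everywhere, $\Delta\cdot\nabla u\in B^*$, and $\nabla u=0$ outside $A_{t+\Delta}\setminus A_t$.

Each $y\in A_t$ is at distance less than $1/2$ from a point of $A$. By (4), $u(y+z)=0$ with probability at least $1/4$. Hence
$$\frac{\operatorname{vol}A_t}4\le\mathbb E\int|u(y+z)-u(y)|\,dy\le\int\mathbb E|\langle\nabla u(y),z\rangle|\,dy\le\frac{\operatorname{vol}A_t}{\Delta}\max_{v\in B^*}\mathbb E|\langle v,z\rangle|.$$
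This proves (3). ∎

For fast functions, we reduce $k$ scalar products to one.

**Observation 2 (From $k$ vectors to one).** *If $c>c_{\rm fast}(X,k)$, there is a random $v\in B^*$ such that*
$$\mathbb P\big[|\langle v,z\rangle|>\|z\|/(2kc)\big]\ge1/4\qquad\text{for all }z\ne0.$$
*In particular, $c_{\rm fast}(X,k)\ge\pi_1(X)/(8k)$.*

*Proof.* Draw the linear hash, let $F$ be its row space, and draw $v$ uniformly from $F\cap B^*$. We may assume that $\|z\|=c$. By (1), with probability at least $1/2$ we have $b:=\max_{w\in F\cap B^*}\langle w,z\rangle>1$.

Fix such an $F$. By the Brunn–Minkowski inequality, the even density $\phi$ of $\langle v,z\rangle$ is largest at 0 and satisfies $\phi(t)\ge\phi(0)(1-|t|/b)^{k-1}$ for $|t|<b$. Integrating gives $\phi(0)\le k/2$. So $|\langle v,z\rangle|\le1/(2k)$ with conditional probability at most $1/2$. ∎

**Lemma 5 (The logarithm is necessary).** *Let $m=\lfloor\sqrt{d/2}\rfloor$, let $J=\lfloor\log_2m\rfloor+1$, and let $\|x\|$ be the sum of the $m$ largest numbers $|x_i|$. Then*
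$$\pi_1(X)\le\frac{2d}m,\qquad c_{\rm fast}(X,k)\ge\frac{Jd}{32km}.$$

*Proof.* Here $B^*=\{v:\|v\|_\infty\le1,\ \|v\|_1\le m\}$.

For the first bound, let $v$ have random signs on a random $m$-element set $S$, and zeros elsewhere. Let $T$ index the $m$ largest numbers $|z_i|$. For $i\in T$,
$$\mathbb P[S\cap T=\{i\}]\ge\frac md\Big(1-\frac{(m-1)^2}{d-1}\Big)\ge\frac m{2d}.$$
These events are disjoint. Therefore $\mathbb E|\langle v,z\rangle|\ge\mathbb E\max_{i\in S}|z_i|\ge\frac m{2d}\|z\|$.

For the second bound, let $c>c_{\rm fast}(X,k)$ and $t=1/(2kc)$. For $n=1,2,4,\dots,2^{J-1}$, let $z^{(n)}$ have independent entries $\pm1/n$ on a random $n$-element set $S$, and zeros elsewhere. Then $\|z^{(n)}\|=1$.

Fix $v\in B^*$ and put $b_i=|v_i|/t$. By Chebyshev's inequality for the signs,
$$\mathbb P\big[|\langle v,z^{(n)}\rangle|>t\big]\le\mathbb E\min\Big\{1,\sum_{i\in S}\frac{b_i^2}{n^2}\Big\}\le\frac1d\sum_{i=1}^d\min\Big\{n,\frac{b_i^2}n\Big\}.$$
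The sum of $\min\{n,b^2/n\}$ over all powers of two $n$ is at most $4b$. So the $J$ probabilities sum to at most $4\|v\|_1/(dt)\le8kcm/d$.

Averaging over the vector $v$ from Observation 2 gives $J/4\le8kcm/d$. ∎

Lemmas 2 and 4 prove case 1 of Theorem 2. Lemmas 1 and 5 prove cases 2 and 3.

Since $\pi_1(l_\infty^d)=d$, Lemmas 3 and 4 prove case 1 of Theorem 3. In case 2 of that theorem, Lemma 1 gives the upper bound, and Observation 2 gives the lower bound $\Omega(d/k)$. It remains to prove the lower bound $\Omega(\sqrt d)$ and case 3.

## 7 The square root barrier for fast functions

We construct a norm with many unit vectors such that every map of low rank confuses most of them with very short vectors. Throughout this section, $d$ is sufficiently large.

### 7.1 The norm

Let $a\in\{\pm d^{-1/2}\}^d$ be a random vector with $\mathbb E\,aa^T=I/d$, and let $a'$ be an independent copy. Suppose that $\mu,\eta\in[d^{-1/2},1]$ satisfy
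$$\mathbb P[|\langle a,a'\rangle|>\mu]\le d^{-10},\qquad\mathbb P[|\langle a,y\rangle|>\eta|y|]\le d^{-10}\quad\text{for all }y.\tag{5}$$
We will use two such distributions. Put $N=d^3$ and $\Lambda=36(1+\ln d)$.

**Lemma 6 (A generic system of vectors).** *There are Euclidean unit vectors $a_1,\dots,a_N$ with the following properties.*

1. *For $i\ne j$, we have $|\langle a_i,a_j\rangle|\le\mu$.*
2. *We have $\big\|\frac dN\sum_ia_ia_i^T-I\big\|_{\rm op}\le1/20$.*
3. *For every matrix $M$ with $\|M\|_{\rm op}\le d$, all but at most $N/20$ indices $i$ satisfy*
$$|\langle Ma_j,a_i\rangle|\le\eta|Ma_j|+d^{-1/2}\qquad\text{for all }j\ne i.$$
4. *For every set $H$ of at most $\eta^{-2}$ indices, $\big\|\sum_{j\in H}a_ja_j^T\big\|_{\rm op}\le\Lambda$.*

Estimates like property 4 are known in much greater generality [11].

*Proof.* Take independent copies of $a$. We show that each property holds with probability $1-o(1)$.

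*Property 1* follows from (5) and the union bound.

*Property 2.* The expected squared Frobenius norm of the matrix is at most $d^2/N=1/d$. Apply Markov's inequality.

*Property 3.* Fix $M$. Call $i$ *left-bad* if $|\langle Ma_j,a_i\rangle|>\eta|Ma_j|$ for some $j<i$. Given $a_1,\dots,a_{i-1}$, this has probability at most $d^{-7}$. Hence there are $N/40$ or more left-bad indices with probability at most $2^Nd^{-7N/40}\le2^{-N}$. Exposing the vectors in reverse order gives the same bound for $j>i$.

Now take the union bound over a $1/d$-net of $\{M:\|M\|_{\rm op}\le d\}$ in the operator norm. The net has at most $(3d^2)^{d^2}=2^{o(N)}$ elements. Passing from the net to an arbitrary $M$ adds an error of at most $2/d\le d^{-1/2}$.

*Property 4.* Consider a sequence $b_1,\dots,b_m$ of vectors $\pm a_j$ with distinct indices. Start from $S=0$ and process the vectors in order. Add $b_l$ to $S$ if $|\langle b_l,S\rangle|\le\eta|S|$, and skip it otherwise.

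By (5), at least $m/2$ vectors are skipped with probability at most $2^md^{-5m}$. There are at most $(2N)^m$ choices of indices and signs, and $\sum_{m\ge1}(4d^{-2})^m=o(1)$. So we may assume that every sequence keeps at least half of its vectors.

Each addition increases $|S|^2$ by at most $1+2\eta|S|$. The largest value $R$ of $|S|$ thus satisfies $R^2\le m(1+2\eta R)$, which gives $R\le\sqrt m+2\eta m$.

Let $|x|=1$, and let $t_1\ge t_2\ge\dots$ be the sorted numbers $|\langle a_j,x\rangle|$. Apply the procedure to the first $m$ of the corresponding vectors, signed to have nonnegative products with $x$. We get
$$mt_m/2\le\langle S,x\rangle\le\sqrt m+2\eta m.$$
So $t_m^2\le36/m$ for $m\le\eta^{-2}\le d$. Summing gives $\sum_{j\in H}\langle a_j,x\rangle^2\le\Lambda$. ∎

Define $X$ by
$$\|x\|=\max_{j\le N}|\langle a_j,x\rangle|.$$
This is a norm by property 2. We have $\|a_i\|=1$ and $B^*=\operatorname{conv}\{\pm a_j\}$.

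Call an index $i$ *hidden* from a subspace $F$ if some matrix $M$, equal to the identity on $F$, satisfies
$$|\langle Ma_i,a_i\rangle|\le0.9\qquad\text{and}\qquad|\langle Ma_j,a_i\rangle|\le3\mu\ \text{ for all }j\ne i.$$

**Observation 3 (Hidden indices give false positives).** *Suppose that for every subspace $F$ of dimension at most $k$, at least $0.55N$ indices are hidden from $F$. Then $c_{\rm fast}(X,k)\ge1/(40\mu)$.*

*Proof.* Let $i$ be hidden from $F$, and let $v\in F\cap B^*$. Write $v=\sum_j\alpha_ja_j$ with $\sum_j|\alpha_j|\le1$, and put $\beta=|\langle v,a_i\rangle|$. By property 1, $|\alpha_i|\le\beta+\mu$. Since $v=Mv$,
$$\beta\le0.9|\alpha_i|+3\mu\le0.9\beta+3.9\mu.$$
Thus $\beta\le39\mu$. By (1), $h(a_i/(40\mu))\in h(B)$ for every linear $h$ with row space $F$.

For any random linear $h:X\to\mathbb R^k$, some fixed $i$ is hidden from its row space with probability at least $0.55$. The pair $x=a_i/(40\mu)$, $y=0$ proves the claim. ∎

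### 7.2 The bound for $d/3$ scalar products

Let $a$ have independent uniform signs. By Hoeffding's inequality, (5) holds with $\mu=\eta=5\sqrt{\ln d/d}$.

Let $\dim F\le d/3$, and let $M$ be the orthogonal projection onto $F$. By property 2, the nonnegative numbers $\langle Ma_i,a_i\rangle$ have average at most $0.35$. So at most $0.39N$ of them exceed $0.9$.

By property 3, all but $0.05N$ indices $i$ satisfy $|\langle Ma_j,a_i\rangle|\le2\mu$ for all $j\ne i$. Hence at least $0.56N$ indices are hidden. Observation 3 proves case 3 of Theorem 3.

### 7.3 The improved bound for $k\le d^{1-\varepsilon}$

To remove the logarithm, we need $\mu=O(d^{-1/2})$. Assume for now that $d$ is a power of two and is large in terms of $\varepsilon$. Put $\gamma=\varepsilon/13$ and $D=\lceil6/\gamma\rceil$.

Choose a uniformly random polynomial $f$ of degree less than $2D$ over $\mathbb F_d$. With $\operatorname{Tr}$ denoting the trace to $\mathbb F_2$, let
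$$a=d^{-1/2}\big((-1)^{\operatorname{Tr}f(t)}\big)_{t\in\mathbb F_d}.$$
This is the standard dual BCH construction.

**Observation 4 (Parameters of the algebraic distribution).** *The vector $a$ satisfies $\mathbb E\,aa^T=I/d$, and (5) holds with $\mu=2D/\sqrt d$ and $\eta=d^{\gamma-1/2}$.*

*Proof.* The signs are uniform and $2D$-wise independent. So $\mathbb E\,aa^T=I/d$ and $\mathbb E\langle a,y\rangle^{2D}\le(2D)^Dd^{-D}|y|^{2D}$. Markov's inequality bounds the second probability in (5) by $(2D)^Dd^{-12}\le d^{-10}$.

The Weil–Carlitz–Uchiyama bound [5] states that
$$\Big|\sum_{t\in\mathbb F_d}(-1)^{\operatorname{Tr}f(t)}\Big|\le(\deg f-1)\sqrt d,$$
unless $f=g^2+g+b$ for a polynomial $g$ and a constant $b$. We may take $g(0)=0$, so at most $d^D$ of our $d^{2D}$ polynomials have this form. The sum of two independent uniform polynomials is uniform. Hence $|\langle a,a'\rangle|>\mu$ with probability at most $d^{-D}\le d^{-10}$. ∎

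Now $\eta$ is much larger than $\mu$, so the previous argument no longer suffices. We replace the orthogonal projection by a matrix which almost fixes a few vectors $a_j$ and almost annihilates all the others.

**Lemma 7 (A matrix adapted to a subspace).** *Let $\dim F\le2d^{1-\varepsilon}$. There are a set $H$ of at most $d$ indices and a matrix $M$, equal to the identity on $F$, such that $\|M\|_{\rm op}\le d-1$ and*
$$|Ma_j-\mathbf 1_{j\in H}\,a_j|\le d^{-\gamma}\qquad\text{for all }j.$$

*Proof.* Let $P$ be the orthogonal projection onto $F$. Put $\delta=d^{-3\gamma}$ and $H=\{j:|Pa_j|>\delta\}$.

By property 4, each $H'\subseteq H$ with $|H'|\le\eta^{-2}=d^{1-2\gamma}$ satisfies
$$|H'|\,\delta^2\le\operatorname{tr}\Big(P\sum_{j\in H'}a_ja_j^T\Big)\le\Lambda\dim F.$$
Thus $|H'|\le2\Lambda d^{1-7\gamma}<\lfloor d^{1-2\gamma}\rfloor$. It follows that $|H|\le2\Lambda d^{1-7\gamma}$, and that $G=\sum_{j\in H}a_ja_j^T$ has $\|G\|_{\rm op}\le\Lambda$.

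Define
$$r_j=Ga_j-\mathbf 1_{j\in H}\,a_j=\sum_{l\in H\setminus\{j\}}\langle a_l,a_j\rangle a_l.$$
The matrix with columns $a_l$, $l\in H$, has operator norm at most $\sqrt\Lambda$. By property 1, $|r_j|\le\mu\sqrt{\Lambda|H|}=O(D\Lambda d^{-3.5\gamma})$. For large $d$, this gives
$$(2+\Lambda)|r_j|\le\delta.\tag{6}$$

Let $T=(I-G)^2+\delta I$, and consider the inner product $[x,y]=\langle Tx,y\rangle$. Let $W$ be the projection onto $F$ which is orthogonal with respect to $[\cdot,\cdot]$. Put
$$M=G+(I-G)W.$$
Then $M$ is the identity on $F$. Since $\|W\|_{\rm op}\le\sqrt{\|T\|_{\rm op}/\delta}$, we have $\|M\|_{\rm op}=O(\Lambda^2/\sqrt\delta)\le d-1$.

We claim that $w=Wa_j$ satisfies $[w,w]\le9\delta$. If $j\in H$, then
$$[w,w]\le[a_j,a_j]=|r_j|^2+\delta\le2\delta.$$
If $j\notin H$, then $Ta_j=(1+\delta)a_j-(2I-G)r_j$. By (6) and the definition of $H$, $|PTa_j|\le3\delta$. Since $w\in F$ and $[w,w]\ge\delta|w|^2$,
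$$[w,w]=[a_j,w]=\langle PTa_j,w\rangle\le3\delta|w|\le3\sqrt{\delta\,[w,w]}.$$
This proves the claim.

Finally, $|(I-G)w|^2\le[w,w]$, so
$$|Ma_j-\mathbf 1_{j\in H}\,a_j|=|r_j+(I-G)w|\le\delta+3\sqrt\delta\le d^{-\gamma}.\qquad∎$$

Apply property 3 to both $M$ and $M-I$. All but $N/10$ indices $i$ satisfy, for every $j\ne i$,
$$|\langle Ma_j-\mathbf 1_{j\in H}\,a_j,\ a_i\rangle|\le\eta d^{-\gamma}+d^{-1/2}=2d^{-1/2}.$$
For such $i$, property 1 gives $|\langle Ma_j,a_i\rangle|\le3\mu$ for all $j\ne i$. If also $i\notin H$, then $|\langle Ma_i,a_i\rangle|\le d^{-\gamma}\le0.9$.

So at least $0.9N-d\ge0.55N$ indices are hidden from $F$. By Observation 3,
$$c_{\rm fast}(X,k)\ge\frac{\sqrt d}{80D}\qquad\text{for }k\le2d^{1-\varepsilon}.$$

For general $d$, take a power of two $d'\in(d/2,d]$, and extend the norm from $\mathbb R^{d'}$ to $\mathbb R^d$. A false positive of a hash restricted to the subspace remains a false positive in the whole space. Also, $d^{1-\varepsilon}\le2(d')^{1-\varepsilon}$. The finitely many small $d$ affect only the constant. This completes the proof of Theorem 3.

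## 8 Conclusion and Future Work

Without false negatives, the restriction to scalar products has a cost. For hashes of constant length, the largest loss is $\Theta(\log d)$. For hashes of length $k\le d^{1-\varepsilon}$, the worst-case approximation factor is $\Theta(d/k+\sqrt d)$ instead of $\Theta(d/k)$.

Two questions remain open. For $k=d^{1-o(1)}$ with $k\le d/3$, our bounds on the worst-case value of $c_{\rm fast}$ differ by a factor $\sqrt{\log d}$. Also, for growing $k$, we have not determined the largest loss within a single norm. Lemmas 1 and 4 give $c_{\rm fast}(X,k)/c_{\rm any}(X,k)=O(k+\log d)$, while Theorem 3 with $d=3k$ gives an example with ratio $\Omega(\sqrt{k/\log k})$. We conjecture that the answer is $\sqrt k$, up to factors polylogarithmic in $d$.
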